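\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\diag}{\operatorname{diag}}
\allowdisplaybreaks

\title{Bias--Variance Limits of Linear Pooling\\ in Distributed Gaussian Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast a network can learn the precision-weighted average of bounded, unequal Gaussian means with \emph{linear pooling rules}. In such a rule agents exchange only estimates, each agent merges its new signal and the estimates it receives into one number per step, and its estimate is any linear function of these numbers. Suppose neighbors weigh $O(k^\gamma)$ times as much as the signal at step $k$, where $\gamma\ge0$. We prove a bias--variance inequality for all such rules, and show that on every $B$-strongly connected sequence of directed graphs the best order of their mean squared error is $k^{-\min\{1,\gamma+1/2\}}$. The algorithm of Nedi\'c, Olshevsky and Uribe has $\gamma=1$, and no pooling rule with $\gamma=1$ and variance $O(1/k)$ improves the order of its $O(1/k)$ bias. For pooling rules that cannot tell the signal from a neighbor's estimate, a bias of $O(1/k)$ keeps the variance from vanishing, and the mean squared error cannot be $o(k^{-1/2})$. With shared randomness we attain the order $k^{-1/2}$, and we find the exact minimax constant on every static strongly connected graph.
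\end{abstract}

\section{Introduction}

Following Jadbabaie et al.~\cite{jad}, many distributed learning rules have been built on one operation: an agent merges a private signal with the opinions of its neighbors. For Gaussian models this operation is linear. Consensus and innovation estimators were analyzed in~\cite{kar}, the variance of collaborative mean estimation in~\cite{bia}, and Gaussian learning without recall in~\cite{wan}. Nedi\'c, Olshevsky and Uribe~\cite{nou} used push-sum weights~\cite{no} to treat agents with different means over time-varying directed graphs. Their estimates converge almost surely to the precision-weighted average of the means, with bias $O(1/k)$.

Section III of~\cite{nou} points out a difference between that algorithm and the slower one of Wang and Chazelle~\cite{wan}. An agent in~\cite{wan} treats its signal and the received values alike. An agent in~\cite{nou} must know which value is its signal, because at step $k$ it weights a neighbor of order $k$ times more. The authors of~\cite{nou} suggest that this knowledge may account for their faster rate. A comparison of two algorithms cannot decide this, since other step sizes or a longer memory might close the gap.

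We settle the question for all linear rules that exchange only estimates and pool the inputs of each step into one number. Their memory is unlimited, and their coefficients may have any sign and depend on the whole graph sequence. Let $\rho_k$ be the weight of the neighbors relative to the signal, $b_k$ the worst-case bias over bounded local means, and $v_k$ the variance. We prove that, as soon as $b_k$ is small,
\[
v_k\sum_{t<k}\rho_t^2b_t^2\ \ge\ \text{const}>0 .
\]
So within this class, bias and variance of order $1/k$ require $\rho_k$ to reach the order $k$, as in~\cite{nou}. At that ratio, a bias of $o(1/k)$ is incompatible with a variance of $O(1/k)$. For \emph{source-blind} rules, which do not identify the signal, the mean squared error cannot be $o(k^{-1/2})$. We construct rules that attain these orders on all $B$-strongly connected sequences, and we determine the optimal source-blind constant on static strongly connected graphs. The source-blind constructions for unequal means use shared randomness, agent indices and known precisions. When all agents have the same distribution the answer is different: blindness leaves the rate $1/k$ intact, but on a static graph it limits the gain from cooperation.

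The closest earlier results that we know concern noisy links. Reisizadeh, Touri and Mohajer~\cite{rei} prove an $O(k^{-1/2})$ upper bound for a two-time-scale gradient method, and their step sizes balance the same exponents that appear here for bounded $\rho_k$. Vives~\cite{viv} and Krishnamurthy and Rojas~\cite{kri} show that Bayesian agents learn slowly from noisy observations of others. These results analyze particular rules. Limits on all linear codes with noisy feedback are known for a single channel~\cite{kim}. In our model the links are noiseless, and the obstacle is the agent's own signal. Our lower bound combines the splicing of executions, a device from distributed computing~\cite{flm}, with the Cauchy--Schwarz step of the Cram\'er--Rao bound. The constructions borrow random-sign perturbations from~\cite{spa} and estimation from relative measurements from~\cite{bar}.

Section~\ref{sec:main} gives the model, two algorithms and the main results. Section~\ref{sec:iid} treats identically distributed observations. Section~\ref{sec:static} finds the constant for static graphs, and Section~\ref{sec:end} lists open questions.

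\textbf{Notation}: agents and coordinates are written as superscripts, and time as a subscript. If $X^i$ is a vector, $X^{il}$ is its $l$-th coordinate. We write $e_l$ for a standard basis vector, $\one$ for the all-ones vector, and $x_+=\max\{x,0\}$. For matrices, $P_{k:t}=P_k\cdots P_t$, and an empty product is $I$. The letter $C$ denotes constants that do not depend on time.

\section{Problem Setup, Algorithms and Results}\label{sec:main}

There are $n\ge2$ agents. At time $k\ge1$ agent $i$ observes $S_k^i=m^i+\xi_k^i$. The noises $\xi_k^i\sim\mathcal N(0,1/\tau^i)$ are independent, with $0<\tau^i<\infty$. The unknown means are bounded, and we choose units so that $\|m\|_\infty\le1$. As in~\cite{nou}, every agent wants to learn
\[
\theta^*=\ip pm,\qquad p^i=\tau^i/\bar\tau,\qquad \bar\tau=\textstyle\sum_i\tau^i .
\]
Communication follows a deterministic sequence of directed graphs $\mathcal G_k$, $k\ge0$. Let $N_k^i$ be the set of in-neighbors of $i$, excluding $i$, and let $d_k^i$ be its out-degree. The sequence is \emph{$B$-strongly connected} if the union of the graphs in each block $rB\le k<(r+1)B$ is strongly connected.

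A \emph{linear pooling rule}, or pooling rule for short, starts from $\theta_0^i=0$ and produces estimates
\begin{equation}\label{rule}
u_{k+1}^i=S_{k+1}^i+\sum_{j\in N_k^i}w_k^{ij}\theta_k^j,\qquad
\theta_k^i=\sum_{t=1}^kh_{k,t}^i\,u_t^i .
\end{equation}
The $w_k^{ij}$ are real numbers. The $h_{k,t}^i$ are real numbers or random variables, jointly independent of the signals, so shared randomness is allowed. All coefficients may depend on the precisions and on the entire graph sequence, but not on $m$. The \emph{ratio} of the rule is
\[
\rho_k=\max_i\sum_{j\in N_k^i}|w_k^{ij}| .
\]
The rule is \emph{source-blind} if all $w_k^{ij}$ equal $1$. This covers every linear rule that receives the signal and the neighbors' estimates as an unlabeled list, because a symmetric linear function of a list depends only on its sum. The update of~\cite{wan}, with exact sharing of the means, is source-blind.

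Given the coefficients, $\theta_k^i$ is a linear function $T_k^i$ of the array of all signals. We identify a vector $m$ with the array that equals $m$ at all times, and define $\beta_k^i\in\mathbb R^n$ by $T_k^i(m)=\ip{p+\beta_k^i}{m}$. Then
\[
\E(\theta_k^i-\theta^*)^2=\E\ip{\beta_k^i}{m}^2+v_k^i,\qquad v_k^i=\E\,T_k^i(\xi)^2 .
\]
We call $v_k^i$ the \emph{variance}, and define the \emph{bias} $b_k$ and the \emph{risk} $R_k$ by
\[
b_k^2=\max_i\max_{\|m\|_\infty\le1}\E\ip{\beta_k^i}{m}^2,\qquad
R_k=\max_i\max_{\|m\|_\infty\le1}\E(\theta_k^i-\theta^*)^2 .
\]
We require $R_k<\infty$ for every $k$. For deterministic coefficients, $v_k^i=\operatorname{Var}\theta_k^i$ and $b_k$ is the largest value of $|\E\theta_k^i-\theta^*|$, the quantity bounded in~\cite[Lemma 4]{nou}.

Let $[A_k]_{ij}=1/(d_k^j+1)$ for $j\in N_k^i\cup\{i\}$, and $0$ otherwise. Consider the recursions
\begin{subequations}\label{algA}
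\begin{align}
\tau_{k+1}&=P_k\tau_k+\tau,\qquad P_k=(1-\kappa_k)I+\kappa_kA_k,\\
x_{k+1}&=P_kx_k+\diag(\tau)\big(S_{k+1}+\omega_k(S_{k+1}-S_1)\big),\qquad \theta_k^i=x_k^i/\tau_k^i,
\end{align}
\end{subequations}
with $\tau_0=\tau$ and $x_0=0$. The choice $\kappa_k=1$, $\omega_k=0$ is the algorithm of~\cite{nou}. Our first algorithm has parameters $0<\alpha\le1$ and $0\le\gamma\le\alpha$, and takes
\begin{equation}\label{parA}
\kappa_k=\frac{(k+1)^{\alpha-1}}{2nB},\qquad \omega_k=2(-1)^k(k+1)^{\alpha-\gamma}.
\end{equation}

Our second algorithm is source-blind and has a parameter $0<\alpha<1/2$. Agent $i$ keeps an estimate $X_k^i\in\mathbb R^n$ of the whole vector $m$, with $X_0^i=0$. It passes this vector on by slightly perturbing its estimate of $\theta^*$. Let $\eta_k$ be independent uniform vectors in $\{-1,1\}^n$, known to all agents. Put $a_k=(k+1)^{-\alpha}$ and $\kappa_k=1/(\lambda k+2nB)$, where $\lambda=\lambda(n,B)$ is given by Lemma~\ref{lem:mix} below. The updates are
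\begin{subequations}\label{algB}
\begin{align}
\theta_k^i&=\ip{p+a_k\eta_k}{X_k^i},\qquad r_{k+1}^i=u_{k+1}^i-|N_k^i|\,\theta_k^i-X_k^{ii},\\
X_{k+1}^{il}&=X_k^{il}+\kappa_k\,r_{k+1}^i\,\eta_k^l/a_k\qquad(l\ne i),\\
X_{k+1}^{ii}&=X_k^{ii}+\kappa_k\,r_{k+1}^i\,\big(1-\ip p{\eta_k}/a_k\big),
\end{align}
\end{subequations}
where $u_{k+1}^i=S_{k+1}^i+\sum_{j\in N_k^i}\theta_k^j$. An agent needs its index, $p$, $n$, $B$ and the number of values it has just received. It needs nothing else about the graphs.

\begin{rem}
The restrictions in Eq.~\eqref{rule} matter. Suppose precisions are equal, $A$ is primitive and doubly stochastic, and agents record their sample means $\bar S_k$ separately, with $\bar S_0=0$. Then $\theta_{k+1}=A\theta_k+\bar S_{k+1}-\bar S_k$ has $\E\theta_k=A^{k-1}m$, so its bias decays geometrically. Also, an agent allowed to send a large multiple of its estimate could hide the ratio in its message. Our lower bounds do not cover such rules, or nonlinear ones.
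\end{rem}

The next proposition places the three algorithms in the class.

\begin{proposition}\label{prop:class}
The algorithm of~\cite{nou}, started at $\theta_0=0$, is a pooling rule with $\rho_k=O(k)$. Eqs.~\eqref{algA}--\eqref{parA} define a pooling rule with $\rho_k=O(k^\gamma)$. Eq.~\eqref{algB} defines a source-blind pooling rule.
\end{proposition}

\begin{proof}
In Eq.~\eqref{algA} take $w_k^{ij}=[P_k]_{ij}\tau_k^j/(\tau^i(1+\omega_k))$. Since $u_1^i=S_1^i$,
\[
x_{k+1}^i=[P_k]_{ii}\,x_k^i+\tau^i(1+\omega_k)u_{k+1}^i-\tau^i\omega_ku_1^i ,
\]
so $\theta_k^i$ has the form in Eq.~\eqref{rule}. The $P_k$ are column stochastic, so $\sum_j\tau_k^j=(k+1)\bar\tau$ and $\rho_k\le C(k+1)\kappa_k/|1+\omega_k|$. This gives the first two claims. In Eq.~\eqref{algB}, induction shows that $X_k^i$ is linear in $u_1^i,\dots,u_k^i$ once the signs are fixed.
\end{proof}

The main results rest on two lemmas. The first produces a single input on which each agent $l$ behaves exactly as if the vector of means were $X^l$, although the vectors $X^l$ are different.

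\begin{lemma}\label{lem:splice}
Fix the coefficients of a pooling rule and vectors $X^1,\dots,X^n\in\mathbb R^n$. Define an array $s$ by
\begin{equation}\label{splice}
s_{t+1}^l=X^{ll}+\sum_{j\in N_t^l}w_t^{lj}\,\ip{p+\beta_t^j}{X^l-X^j},\qquad t\ge0 .
\end{equation}
Then $T_k^i(s)=\ip{p+\beta_k^i}{X^i}$ for all $i$ and $k$.
\end{lemma}

\begin{proof}
Both sides vanish for $k=0$. Suppose the claim holds for all agents up to time $k$. On input $s$, for each $t\le k$,
\[
u_{t+1}^l=s_{t+1}^l+\sum_{j\in N_t^l}w_t^{lj}\ip{p+\beta_t^j}{X^j}
=X^{ll}+\sum_{j\in N_t^l}w_t^{lj}\,T_t^j(X^l).
\]
This is also the value of $u_{t+1}^l$ on the constant input $X^l$. Agent $l$ therefore has the same estimate at time $k+1$ on the two inputs.
\end{proof}

The second lemma is a version for small steps of the usual contraction estimates for products of stochastic matrices; compare~\cite{no,rei}.

\begin{lemma}\label{lem:mix}
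There are $\delta,\lambda\in(0,1)$, depending only on $n$ and $B$, with the following properties. Let $\{\mathcal G_k\}$ be $B$-strongly connected, and let $\kappa_k>0$ be nonincreasing with $\kappa_0\le1/(2nB)$. Write $\Sigma_{k:t}=\kappa_t+\dots+\kappa_k$.

\noindent(a) Let $P_k=(1-\kappa_k)I+\kappa_kA_k$. If $\Sigma_{k:t}\ge3n$, all entries of $P_{k:t}$ are at least $\delta$. For all $k\ge t$, and all $z$ with $\ip\one z=0$, we have $\|P_{k:t}z\|_1\le2e^{-\lambda\Sigma_{k:t}}\|z\|_1$.

\noindent(b) Fix $l$, and define $P_k$ by $(P_kz)^l=(1-\kappa_k)z^l$ and $(P_kz)^i=z^i+\kappa_k\sum_{j\in N_k^i}(z^j-z^i)$ for $i\neq l$. Then $\|P_{k:t}\|_\infty\le2e^{-\lambda\Sigma_{k:t}}$.
\end{lemma}

\begin{proof}
Call the sum of $\kappa_s$ over a set of times its weight. In case (a) let $l$ be any agent. In both cases $P_s$ is nonnegative, $[P_s]_{ii}\ge1-n\kappa_s\ge e^{-2n\kappa_s}$, and $[P_s]_{ij}\ge\kappa_s/n$ for $i\ne l$ and $j\in N_s^i$. Put $q=e^{-2n(3n+1)}$ and $\delta=(q/(n^2B))^n$. We claim that if $[t,k]$ has weight in $[3n,3n+1]$, then $P_{k:t}e_l\ge\delta\one$.

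Choose $n-1$ successive subintervals with weights in $[2,3]$, and let $J$ be one of them. Let $U$ be a nonempty proper set of agents. In each block contained in $J$, pick a time at which an edge leaves $U$. The step $\kappa_s$ at that time is at least $1/B$ times the weight of the next block. These next blocks cover all but at most $2B$ times of $J$, so the picked times have weight at least $(2-2B\kappa_0)/B\ge1/B$. Hence some $i\notin U$ hears from $U$ at times in $J$ of weight at least $1/(nB)$.

Now follow $y_s=P_{s-1:t}e_l$. Suppose its coordinates in $U\ni l$ are at least $h$ from the start of $J$ until time $k+1$. Then $y_s^i\ge qh/(n^2B)$ from the end of $J$ until time $k+1$, because any product of diagonal entries at distinct times of $[t,k]$ is at least $q$. Start from $U=\{l\}$ and $h=q$, and add one agent per subinterval. This proves the claim.

In case (a), the lower bound $\delta$ on the entries survives multiplication on the right by a column stochastic matrix, which gives the first assertion. A column stochastic matrix with entries at least $\delta$ contracts the $\ell_1$ norm of zero-sum vectors by the factor $1-n\delta$.

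In case (b), $y_s=\one-P_{s-1:t}\one$ satisfies $y_t=0$ and $y_{s+1}=P_sy_s+\kappa_se_l$. After an interval of weight in $[1,2]$ we have $y_s^l\ge1-e^{-1}\ge1/2$. After a further interval as in the claim, $y_s\ge(\delta/2)\one$.

In both cases, therefore, the relevant norm never increases, and it shrinks by a factor at most $1-\delta/2$ over successive intervals of weight at most $3n+3$. At least $\Sigma_{k:t}/(3n+3)-1$ of these fit in $[t,k]$. Take $\lambda=\delta/(6n+6)$.
\end{proof}

We can now prove the lower bound. Note that $\|p\|_2<1$.

\begin{theorem}\label{thm:lower}
For every graph sequence, every pooling rule, every agent $i$ and every $k\ge1$,
\begin{equation}\label{main}
\big(1-\|p\|_2^2-2b_k\big)_+^2\ \le\ 4\bar\tau\,v_k^i\sum_{t=0}^{k-1}\rho_t^2b_t^2 .
\end{equation}
Moreover, the following hold.

\noindent(a) If $\rho_k=O(k^\gamma)$ with $\gamma\ge0$, then $\limsup_k k^{\min\{1,\gamma+1/2\}}R_k>0$. If in addition $b_k=O(k^{-\alpha})$ and $v_k^i=O(k^{-\nu})$ with $\alpha,\nu>0$, then
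\begin{equation}\label{region}
\nu\le\min\{1,\ 1+2\gamma-2\alpha\}.
\end{equation}
(b) If $b_k\to0$ and $v_k^i=O(1/k)$, then $\limsup_k\rho_kb_k>0$.

\noindent(c) If the rule is source-blind and $\sum_kb_k^2<\infty$, then $\liminf_kv_k^i>0$.
\end{theorem}

\begin{proof}
For an array $z$, let $\|z\|_\tau^2=\sum_{t=1}^k\sum_l\tau^l(z_t^l)^2$, and let $\|T_k^i\|$ be the dual norm. The noises are independent of each other and of the coefficients, so $\E\|T_k^i\|^2=v_k^i$. By Cauchy--Schwarz, every random array $z$ satisfies
\begin{equation}\label{cs}
\E|T_k^i(z)|\le\big(v_k^i\;\E\|z\|_\tau^2\big)^{1/2}.
\end{equation}

Apply Lemma~\ref{lem:splice} with $X^l=e_l-p^l\one$. These vectors have $\|X^l\|_\infty\le1$ and $\ip p{X^l}=0$. So the array in Eq.~\eqref{splice} is $s=\mu+z$, where
\[
\mu=\one-p,\qquad z_{t+1}^l=\sum_{j\in N_t^l}w_t^{lj}\ip{\beta_t^j}{X^l-X^j}.
\]
Minkowski's inequality gives $\E(z_{t+1}^l)^2\le4\rho_t^2b_t^2$. On the other hand, $\mu$ is constant in time, so
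\[
T_k^i(z)=T_k^i(s)-T_k^i(\mu)=-(1-\|p\|_2^2)+\ip{\beta_k^i}{X^i-\mu}.
\]
Since $\|X^i-\mu\|_\infty\le2$, we get $\E|T_k^i(z)|\ge1-\|p\|_2^2-2b_k$. Eq.~\eqref{main} now follows from Eq.~\eqref{cs}.

Taking $z=\one$ in Eq.~\eqref{cs} gives the centralized bound $(1-b_k)_+^2\le k\bar\tau v_k^i$. It accounts for the term $1$ in both minima in (a). For the remaining claims, observe that when $b_k\to0$ the right side of Eq.~\eqref{main} has a positive lower limit. If $R_k=o(k^{-\gamma-1/2})$, the sum in Eq.~\eqref{main} is $o(k^{\gamma+1/2})$ and the right side tends to zero. If $\nu>1+2\gamma-2\alpha$ and $\nu>0$, the sum is $o(k^\nu)$, with the same contradiction. This proves (a). In (b), $\rho_kb_k\to0$ would make the sum $o(k)$. In (c), $\rho_k\le n-1$, so the sum is bounded.
\end{proof}

On $B$-strongly connected sequences the algorithm of~\cite{nou} has $b_k=O(1/k)$. It also has $v_k^i\le1/\tau_k^i=O(1/k)$, since the entries of $A_{k:t}$ lie in $[0,1]$. By part (b), no pooling rule can lower the order of its bias or of its ratio while keeping the other two orders. Part (c) shows that its guarantees need the signal to be identified. A deterministic source-blind rule with bias $O(1/k)$ has Gaussian estimates with nonvanishing variance, so they do not converge to $\theta^*$ even in probability.

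The second main result gives matching upper bounds.

\begin{theorem}\label{thm:upper}
Let $\{\mathcal G_k\}$ be $B$-strongly connected. The following hold for all $i$, with constants that depend only on $n$, $B$, the precisions and the exponents.

\noindent(a) For $0<\alpha\le1$ and $0\le\gamma\le\alpha$, the rule in Eqs.~\eqref{algA}--\eqref{parA} has $b_k=O(k^{-\alpha})$ and $v_k^i=O(k^{2\alpha-2\gamma-1})$.

\noindent(b) For $0<\alpha<1/2$, the source-blind rule in Eq.~\eqref{algB} has $b_k=O(k^{-\alpha})$ and $v_k^i=O(k^{2\alpha-1})$, and $\theta_k^i\to\theta^*$ almost surely.
\end{theorem}

\begin{proof}
(a) Unrolling Eq.~\eqref{algA} gives $\tau_k=\sum_{t=0}^kP_{k-1:t}\tau$ and
\[
x_k-\theta^*\tau_k=-\theta^*P_{k-1:0}\tau+\sum_{t=1}^kP_{k-1:t}\diag(\tau)\big[(m-\theta^*\one)+(1+\omega_{t-1})\xi_t-\omega_{t-1}\xi_1\big].
\]
We have $\Sigma_{k-1:t}\ge(k-t)\kappa_k$ and $1/\kappa_k=O(k^{1-\alpha})=o(k)$. Lemma~\ref{lem:mix}(a) therefore gives $\tau_k^i\ge k/C$. The vector $\diag(\tau)(m-\theta^*\one)$ has zero sum. By the same lemma, the deterministic part of $x_k-\theta^*\tau_k$ is $O(1+\sum_te^{-\lambda(k-t)\kappa_k})=O(k^{1-\alpha})$. Thus $b_k=O(k^{-\alpha})$.

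The terms containing $(1+\omega_{t-1})\xi_t$ are independent, and their sum has second moment $O(k\omega_k^2)$. For the last terms, let $\Omega_t=\omega_0+\dots+\omega_{t-1}$. The signs alternate and $|\omega_t|$ is nondecreasing, so $|\Omega_t|\le|\omega_k|$ for $t\le k$. Summation by parts gives
\[
\sum_{t=1}^k\omega_{t-1}P_{k-1:t}=\Omega_kI+\sum_{t=1}^{k-1}\Omega_t\,P_{k-1:t+1}(P_t-I).
\]
The columns of $P_t-I$ have zero sum and $\ell_1$ norm at most $2\kappa_t$, and $\sum_t\kappa_te^{-\lambda\Sigma_{k-1:t+1}}\le e/\lambda$. So this matrix has norm $O(|\omega_k|)$. Dividing by $\tau_k^i$ gives $v_k^i=O(\omega_k^2/k)$, as required.

(b) Put $Z_k^i=X_k^i-m$ and $D_k^i=\sum_{j\in N_k^i}(Z_k^j-Z_k^i)$. Then
\[
r_{k+1}^i=\xi_{k+1}^i-Z_k^{ii}+\ip{p+a_k\eta_k}{D_k^i}.
\]
Let $\E_k$ denote expectation given $\eta_0,\dots,\eta_{k-1}$ and $\xi_1,\dots,\xi_k$. These variables determine $Z_k$, so
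\[
\E_k\big[r_{k+1}^i\eta_k^l/a_k\big]=D_k^{il},\qquad
\E_k\big[r_{k+1}^i(1-\ip p{\eta_k}/a_k)\big]=-Z_k^{ii}.
\]
Hence, for each $l$, the vector $z_k=(Z_k^{il})_{i=1}^n$ satisfies
\[
z_{k+1}=P_kz_k+\kappa_k\zeta_k,
\]
where $P_k$ is the deterministic matrix of Lemma~\ref{lem:mix}(b) and the $\zeta_k$ are martingale differences. Write $\phi_k=\sum_i\E\|Z_k^i\|_2^2$. We treat the noisy run ($\chi=1$) and the run with $\xi=0$ ($\chi=0$) together. The factors multiplying $\kappa_kr_{k+1}^i$ in Eq.~\eqref{algB} are at most $2/a_k$ in absolute value, so
\[
\E\|\zeta_k\|_2^2\le C(k+1)^{2\alpha}(\chi+\phi_k).
\]

Comparison with an integral gives $\lambda\Sigma_{k-1:t}\ge\ln(\kappa_t/\kappa_k)$, and therefore $\|P_{k-1:t}\|_\infty\le2\kappa_k/\kappa_t$. Unrolling the recursion, using the orthogonality of the $\zeta_t$, and summing over $l$, we obtain
\[
(k+1)^2\phi_k\le C(1+\chi k^{1+2\alpha})+C\sum_{t<k}(t+1)^{2\alpha-2}\,(t+1)^2\phi_t .
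\]
The series $\sum_t(t+1)^{2\alpha-2}$ converges. The discrete Gronwall inequality then gives $\phi_k=O(k^{-2}+\chi k^{2\alpha-1})$. Finally,
\[
\theta_k^i-\theta^*=\ip{p+a_k\eta_k}{Z_k^i}+a_k\ip{\eta_k}{m}.
\]
The run with $\xi=0$ bounds $b_k$, and the run with $m=0$ bounds $v_k^i$.

It remains to show that $z_k\to0$ almost surely. The martingale $\sum_t\kappa_t\zeta_t$ is bounded in $L^2$, so its tails $\bar\zeta_k=\sum_{t\ge k}\kappa_t\zeta_t$ tend to zero almost surely. The vectors $\tilde z_k=z_k+\bar\zeta_k$ satisfy $\tilde z_{k+1}=P_k\tilde z_k+(I-P_k)\bar\zeta_k$, and $\|I-P_k\|_\infty\le2n\kappa_k$. Thus
\[
\|\tilde z_k\|_\infty\le\frac Ck\Big(\|\tilde z_0\|_\infty+\sum_{t<k}\|\bar\zeta_t\|_\infty\Big)\longrightarrow0 . \qedhere
\]
\end{proof}

Part (a), applied with $\min\{\gamma,\alpha\}$ in place of $\gamma$, attains every pair of exponents in Eq.~\eqref{region} with $\alpha\le1$. For $\gamma\le1/2$ the choice $\alpha=1/4+\gamma/2$ gives $R_k=O(k^{-\gamma-1/2})$, and the rule for $\gamma=1/2$ also serves all larger $\gamma$. So the best order of the risk at ratio $O(k^\gamma)$ is $k^{-\min\{1,\gamma+1/2\}}$. Part (b) with $\alpha=1/4$ shows that the best order for source-blind rules is $k^{-1/2}$.

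\section{Identically distributed observations}\label{sec:iid}

The works~\cite{bia,wan} consider agents that all observe the same distribution. The proof of Theorem~\ref{thm:lower} uses unequal means, so it says nothing about rules that only have to work in this case. Here blindness affects the constant and not the rate. Let $L_k$ be the Laplacian, $(L_kx)^i=\sum_{j\in N_k^i}(x^i-x^j)$.

\begin{proposition}\label{prop:iid}
Suppose $m=\theta^*\one$ and all $\tau^i=1/\sigma^2$.

\noindent(a) On any graph sequence, the source-blind rule
\[
\theta_{k+1}^i=\theta_k^i+\frac{u_{k+1}^i-(|N_k^i|+1)\theta_k^i}{k+n}
\]
has $|\E\theta_k^i-\theta^*|\le n|\theta^*|/k$ and $v_k^i\le\sigma^2/k$.

\noindent(b) On a static graph with Laplacian $L$, consider a source-blind pooling rule whose estimates all converge in mean square to $\theta^*$ when $\theta^*=1$. Then
\[
\liminf_k\,k\,v_k^i\ \ge\ \sigma^2\sum_l\big[(I+L)^{-1}\big]_{il}^2\ \ge\ \frac{\sigma^2}{(|N^i|+1)^2}.
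\]
\end{proposition}

\begin{proof}
(a) The error $z_k=\theta_k-\theta^*\one$ satisfies $z_{k+1}=P_kz_k+\xi_{k+1}/(k+n)$, with $P_k=I-(I+L_k)/(k+n)$. These matrices are nonnegative, and $P_{k-1:t}$ has row sums $(t+n-1)/(k+n-1)$. Taking $t=0$ bounds the mean. The coefficients of $\xi_t$ in $z_k^i$ are nonnegative and sum to $1/(k+n-1)$, which bounds the variance.

(b) The hypothesis implies $\E\ip{\beta_t^j}{\one}^2\to0$ for all $j$. Apply Lemma~\ref{lem:splice} with $X^l=x^l\one$, where $x\in\mathbb R^n$. Then $s_t\to(I+L)x$ and $T_k^i(s)\to x^i$ in $L^2$. By Eq.~\eqref{cs},
\[
(x^i)^2\le\sigma^{-2}\|(I+L)x\|_2^2\,\liminf_k kv_k^i .
\]
Optimizing over $x\ne0$ gives the first inequality. Write $I+L=\Delta-A$, with $\Delta=\diag(|N^i|+1)$ and $A$ the adjacency matrix. Then $(I+L)^{-1}=\sum_{r\ge0}(\Delta^{-1}A)^r\Delta^{-1}\ge\Delta^{-1}$ entrywise, which gives the second.
\end{proof}

The rule in (a) is a standard stochastic approximation of the type studied in~\cite{kar}. It shows that, with noiseless sharing, blindness does not force the slow rate of~\cite{wan}. By (b), however, a blind agent with $d$ in-neighbors gains at most a factor $(d+1)^2$ over learning alone, whatever the size of the network. A central estimator gains a factor $n$.

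\section{Static graphs}\label{sec:static}

We return to unequal means and fix a strongly connected graph $\mathcal G$. The optimal source-blind constant is the value of a convex program, of the kind that arises in experimental design~\cite{puk}, which chooses how the agents perturb their estimates.

Let $\beta=(\beta^1,\dots,\beta^n)\in(\mathbb R^n)^n$ be a random vector with second moment matrix $Q$. For $X=(X^1,\dots,X^n)\in(\mathbb R^n)^n$ define
\begin{gather*}
\mathcal E_Q(X)=\sum_l\tau^l\,\E\Big(\sum_{j\in N^l}\ip{\beta^j}{X^l-X^j}\Big)^2,\\
\mu(X)^l=X^{ll}+\sum_{j\in N^l}\ip p{X^l-X^j},\qquad g^i(X)=\ip p{X^i-\mu(X)},\\
W^i(Q)=\max_{\|m\|_\infty\le1}\E\ip{\beta^i}m^2,\qquad
V^i(Q)=\sup_X\big[2g^i(X)-2\mathcal E_Q(X)\big]=\sup_X\frac{g^i(X)^2}{2\mathcal E_Q(X)},
\end{gather*}
with $0/0=0$. The form $\mathcal E_Q$ is linear in $Q$. Adding one vector $z$ to all the $X^l$ adds $z$ to $\mu(X)$, and changes neither $g^i(X)$ nor $\mathcal E_Q(X)$.

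\begin{theorem}\label{thm:exact}
On every static strongly connected graph $\mathcal G$, the infimum of $\limsup_k\sqrt k\,R_k$ over all source-blind pooling rules, with shared randomness allowed, equals
\[
c(\mathcal G)=\inf_{Q\succeq0}\ \max_i\big[W^i(Q)+V^i(Q)\big].
\]
\end{theorem}

\begin{proof}
\emph{Lower bound.} Take a rule with $c'=\limsup_k\sqrt kR_k<\infty$. Let $Q_t$ be the second moment matrix of $(\beta_t^1,\dots,\beta_t^n)$. Its trace is at most $n^2b_t^2=O(t^{-1/2})$. Put $\bar Q_k=\frac1{2\sqrt k}\sum_{t<k}Q_t$.

Fix $i$, $m$ and $X$. The array in Eq.~\eqref{splice} is $\mu(X)+z$, where $\E\|z\|_\tau^2=2\sqrt k\,\mathcal E_{\bar Q_k}(X)$. By Lemma~\ref{lem:splice},
\[
T_k^i(z)=g^i(X)+\ip{\beta_k^i}{X^i-\mu(X)}.
\]
Eq.~\eqref{cs} and the inequality of arithmetic and geometric means give $2g^i(X)-o(1)\le\sqrt k\,v_k^i+2\mathcal E_{\bar Q_k}(X)$. Hence
\begin{equation}\label{avg}
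\sqrt k\,\E\ip{\beta_k^i}m^2+2g^i(X)-2\mathcal E_{\bar Q_k}(X)\le c'+o(1).
\end{equation}
The left side is an affine function of the pair $(\sqrt kQ_k,\bar Q_k)$. For $1\le t\le K$ we have $\sum_{k=t+1}^K\frac12k^{-3/2}=t^{-1/2}-K^{-1/2}+O(t^{-3/2})$. Exchanging the order of summation therefore gives
\[
\sum_{k=1}^K\frac{\bar Q_k}k=\sum_{k=1}^K\frac{\sqrt k\,Q_k}k+O(1).
\]
Divided by $\ln K$, both sums are bounded, and along a subsequence they converge to one matrix $Q\succeq0$. This matrix does not depend on $i$, $m$ or $X$. Average Eq.~\eqref{avg} with weights $1/k$ along the subsequence, and then take the supremum over $m$ and $X$. We obtain $W^i(Q)+V^i(Q)\le c'$ for every $i$.

\emph{Upper bound.} Adding $\epsilon I$ to $Q$ raises $W^i$ by at most $n\epsilon$ and does not raise $V^i$. So we may fix $Q\succ0$. Then $\mathcal E_Q(X)=0$ only if all $X^l$ are equal, and each $V^i=V^i(Q)$ is finite. By the spectral theorem, $Q$ is the second moment matrix of a uniform choice from a list $\pm\beta(1),\dots,\pm\beta(n^2)$. Let $\tilde\beta_k$ run cyclically through this list from a shared, uniformly random starting point.

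Fix a small $\epsilon>0$. Time is divided into epochs, and epoch $r\ge0$ starts at time $k_r$, with $k_0=1$. During an epoch agent $l$ holds a fixed vector $X^l$, initially zero, with error $Z^l=X^l-m$. An epoch has a measurement phase of length $\ell_r=2n^2\lceil\epsilon k_r/(2n^2)\rceil$, followed by a relay phase of length $O(k_r^{7/8})$. Thus $k_{r+1}/k_r\to1+\epsilon$. Below, orders in $k_r$ of random variables refer to the $L^2$ norm. They are uniform in $m$, with constants that may depend on $\epsilon$, $Q$, $\mathcal G$ and the precisions.

In the \emph{measurement phase}, agent $l$ announces $\theta_k^l=\ip{p+a\tilde\beta_k^l}{X^l}$, where $a=k_r^{-1/4}$. It computes the residual
\[
X^{ll}+\sum_{j\in N^l}\ip{p+a\tilde\beta_k^j}{X^l}-u_{k+1}^l
=\mu(Z)^l+a\sum_{j\in N^l}\ip{\tilde\beta_k^j}{Z^l-Z^j}-\xi_{k+1}^l .
\]
Let $y^l(0)$ be the average of its residuals. Then $y^l(0)$ is $\mu(Z)^l$ plus noise of order $k_r^{-1/2}$. For $1\le q\le n^2$, let $y^l(q)$ be the average of $\pm a^{-1}$ times the residual over the steps that use $\pm\beta(q)$, with matching signs. Then $y^l(q)$ equals $\sum_{j\in N^l}\ip{\beta^j(q)}{Z^l-Z^j}$ plus noise of variance $n^2/(\tau^l\ell_ra^2)$, and these noises are independent.

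Weighted least squares on the $y^l(q)$ with $q\ge1$ determines an estimate $\hat Z$ up to adding one vector to all $\hat Z^l$. We fix that vector by requiring $\mu(\hat Z)=y(0)$. The map $y\mapsto\hat Z$ is linear and does not depend on $r$. The error $\zeta=\hat Z-Z$ is a linear function of the noise in this phase, of order $k_r^{-1/4}$. The information form of the regression is $\ell_ra^2\mathcal E_Q$, and $g^i$ vanishes on its kernel. The variance formula for least squares therefore gives
\[
\E\,g^i(\zeta)^2=\sup_X\frac{g^i(X)^2}{\ell_ra^2\mathcal E_Q(X)}=\frac{2V^i}{\ell_ra^2}.
\]
Since $\ip p{\zeta^i}=g^i(\zeta)+\ip p{\mu(\zeta)}$ and $\mu(\zeta)=O(k_r^{-1/2})$,
\begin{equation}\label{lsq}
\E\ip p{\zeta^i}^2=\big(2V^i/\epsilon+o(1)\big)k_r^{-1/2}.
\end{equation}

In the \emph{relay phase}, the numbers $y^l(q)$ are sent to all agents, one edge at a time. To pass a number $y$ to an out-neighbor, agent $j$ announces $\ip p{X^j}\pm k_r^{-1/16}y$ with alternating signs for $2\lceil k_r^{7/8}\rceil$ steps. Every other agent $l$ announces $\ip p{X^l}$. The receiver multiplies the alternating average of its inputs by $k_r^{1/16}$. All constant terms cancel, and it obtains $y$ plus fresh noise of order $k_r^{1/16-7/16}=k_r^{-3/8}$. By strong connectivity, a fixed number of transfers suffices. Each agent $l$ then subtracts from $X^l$ its own copy of $(\epsilon/2)\hat Z^l$. Every operation is linear in the agent's inputs $u_t^l$, so this is a source-blind pooling rule.

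Writing $Z_r$ for the errors in epoch $r$, we have
\[
Z_{r+1}=(1-\epsilon/2)Z_r-(\epsilon/2)\zeta_r,
\]
where $\zeta_r=\zeta+O(k_r^{-3/8})$ also satisfies Eq.~\eqref{lsq}. Given the starting point of the cycle, $\zeta_r$ is centered and independent of $Z_r$. Let $\psi=\sqrt{1+\epsilon}\,(1-\epsilon/2)^2=1-\epsilon/2+O(\epsilon^2)<1$. Taking second moments in the recursion gives $Z_r=O(k_r^{-1/4})$ and
\[
\lim_r\sqrt{k_r}\;\E\ip p{Z_r^i}^2=\frac{\sqrt{1+\epsilon}\;\epsilon V^i/2}{1-\psi}=(1+O(\epsilon))V^i .
\]
Given the starting point, the mean of $Z_r^i$ is $-(1-\epsilon/2)^rm=o(k_r^{-1/4})$.

It follows that the relayed numbers are $O(k_r^{-1/4})$. So in the relay phase $\theta_k^i-\theta^*=\ip p{Z_r^i}+o(k_r^{-1/4})$. In the measurement phase,
\[
\theta_k^i-\theta^*=\ip p{Z_r^i}+k_r^{-1/4}\ip{\tilde\beta_k^i}m+O(k_r^{-1/2}).
\]
The product of the first two terms has expectation $o(k_r^{-1/2})$, by the bound on the conditional mean. Also, $\tilde\beta_k$ has second moment matrix $Q$ for every $k$. Therefore $\limsup_k\sqrt kR_k\le(1+O(\epsilon))\max_i[W^i(Q)+V^i(Q)]$, and we let $\epsilon\to0$.
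\end{proof}

For example, take two agents that hear each other, with $\tau^1=\tau^2=1/\sigma^2$. Let $H$ be the sum of the second moment matrices of $\beta^1$ and $\beta^2$, and let $Y=X^1-X^2$. Then $\mathcal E_Q(X)=\ip Y{HY}/\sigma^2$, $g^1(X)=\ip{e_2}Y/2$ and $g^2(X)=-\ip{e_1}Y/2$. The values $V^1$ and $V^2$ are both finite only if $H\succ0$. In that case the average of $W^i+V^i$ over $i$ is at least
\[
\tfrac12\operatorname{tr}H+\tfrac{\sigma^2}{16}\operatorname{tr}H^{-1}\ \ge\ \sigma/\sqrt2 .
\]
Both agents attain $\sigma/\sqrt2$ when the two second moment matrices equal $(\sigma/\sqrt{32})I$. So $c(\mathcal G)=\sigma/\sqrt2$. The minimax source-blind risk is $\sigma/\sqrt{2k}$ to leading order, while the pooled sample mean has risk $\sigma^2/(2k)$.

For larger graphs, regard each directed edge as an undirected unit resistor, and let $\mathcal R$ be the largest effective resistance between two agents.

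\begin{corollary}\label{cor:res}
If $\mathcal G$ is strongly connected, all $\tau^i=1/\sigma^2$, and all in-degrees and out-degrees are at most $d$, then
\[
\sigma\sqrt{\mathcal R/(8d)}\ \le\ c(\mathcal G)\ \le\ \sigma\sqrt{28\,d\,\mathcal R}.
\]
\end{corollary}

\begin{proof}
For an edge $e=(j,l)$ write $\nabla_ex=x^l-x^j$. Let $W=\max_iW^i(Q)$ and $V=\max_iV^i(Q)$.

For the lower bound, choose a potential $x$ that differs by $1$ between two agents and has $\|\nabla x\|_2^2=1/\mathcal R$. Put $X^l=x^l\one$. Since $g^i(X)-g^j(X)=x^i-x^j$, some $|g^i(X)|$ is at least $1/2$. Cauchy--Schwarz gives $\mathcal E_Q(X)\le dW/(\sigma^2\mathcal R)$. Hence $V\ge\sigma^2\mathcal R/(8dW)$, and $\max\{W,V\}\ge\sigma\sqrt{\mathcal R/(8d)}$.

For the upper bound, let $f^l$ be the unit electrical flow from $l$ to agent $1$, with $f^1=0$, and put $F_e=(f_e^l/n)_{l=1}^n$. Then $\sum_e\|F_e\|_1^2\le\frac1n\sum_{l,e}(f_e^l)^2\le\mathcal R$. Let $\hat F_e=F_e/\|F_e\|_1$, or $0$ if $F_e=0$. For any $X$, put $x^l=\ip p{X^l}$ and $y_e=\ip{\hat F_e}{\nabla_eX}$. Since $p=\one/n$,
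\[
g^i(X)=(x^i-x^1)-\frac1n\sum_e\nabla_ex+\sum_e\ip{F_e}{\nabla_eX}.
\]
Each agent meets at most $2d$ resistors, so $2d\mathcal R\ge1$. There are fewer than $n^2$ edges, and therefore
\[
|g^i(X)|\le(\sqrt{\mathcal R}+1)\|\nabla x\|_2+\sqrt{\mathcal R}\,\|y\|_2\le\sqrt{6d\mathcal R}\,\|\nabla x\|_2+\sqrt{\mathcal R}\,\|y\|_2 .
\]
Choose the $\beta^j$ independent and symmetric. Let $\beta^j$ equal $\pm p$ with probability $1/2$, equal $\pm\hat F_e$ with probability $1/(2d)$ for each edge $e$ leaving $j$, and be $0$ otherwise. Then $W\le1$ and $\sigma^2\mathcal E_Q(X)\ge\frac12\|\nabla x\|_2^2+\frac1{2d}\|y\|_2^2$. Cauchy--Schwarz gives $V\le7d\mathcal R\sigma^2$. Replacing $Q$ by $sQ$ multiplies $W$ by $s$ and divides $V$ by $s$. Take $s=\sigma\sqrt{7d\mathcal R}$.
\end{proof}

The simulations in~\cite{nou} use the path and the square grid, where $\mathcal R$ has order $n$ and $\log n$, respectively. As $k\to\infty$, the best source-blind risk on these graphs is therefore of order $\sigma\sqrt{n/k}$ and $\sigma\sqrt{(\log n)/k}$. In both cases it grows with the number of agents.

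\section{Conclusions}\label{sec:end}

For linear pooling rules and unequal local means, one inequality links the bias, the variance and the weight of the neighbors relative to the signal. On $B$-strongly connected sequences it determines the best order of the risk for every polynomial ratio. The algorithm of~\cite{nou} meets it up to a constant factor. Without identification of the signal, the best risk worsens from order $1/k$ to order $k^{-1/2}$, and its constant on static graphs is given by Theorem~\ref{thm:exact}.

Three questions remain open here. We have not determined whether the region in Eq.~\eqref{region} is attained for $\alpha>1$. We do not know whether source-blind agents can reach order $k^{-1/2}$ on unknown graph sequences without indices or shared randomness. Finally, our lower bounds rely on linearity, and nonlinear source-blind rules may be faster.

\end{document}
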